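# Random Reshuffling with Unbiased Compression Needs a Shift Vector for Every Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased gradient compression destroys the fast rate of Random Reshuffling (RR). Sadiev et al. (2022) restored it with DIANA-RR, at two costs: $n$ shift vectors per worker, one for each sample, and an additive term $n(1+\omega)$ in the number of rounds. We prove that both costs are unavoidable for methods that transmit unbiased estimates of the RR directions and combine them linearly. The lower bound allows arbitrary encoders and decoders, arbitrary prescribed stepsizes, momentum and averaging. We also determine the exact exchange rate between memory and accuracy. Suppose that $M$ workers send $r$ bits per coordinate and that the server stores $s$ bits per coordinate of each sample. On large problems, and for $s$ above an explicit threshold, the optimal squared error after a large number $T$ of rounds is
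$$(1+o(1))\,\frac{4^{-s}}{4^r-1}\cdot\frac{\sigma^2}{M\mu^2T}.$$
A variant of DIANA-RR with frozen shifts attains it. The lower bound persists under minibatching and local steps. One shift vector suffices when workers communicate once per epoch, but memory for every sample is needed as soon as they communicate twice.

## 1 Introduction

In federated learning, $M$ workers holding $n$ samples each cooperate with a server to solve
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1{Mn}\sum_{m=1}^M\sum_{i=1}^n f_m^i(x)\Big].\tag{1}$$
Two ways of saving communication are to compress the gradients and to visit the samples in a fresh random order in every epoch. For smooth strongly convex losses, the second improves the error after $T$ rounds from order $1/T$ to order $1/T^2$, up to logarithms (Mishchenko et al., 2020). We study what it costs to use both.

### 1.1 Memory bottleneck: from one shift vector to $n$

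Sadiev et al. (2022) considered unbiased compressors $\mathcal Q$ with $\mathbb E\|\mathcal Q(v)-v\|^2\le\omega\|v\|^2$. Their method Q-RR compresses each sampled gradient, and its complexity contains the term $\omega\sigma^2/(M\mu^2\varepsilon)$, as that of compressed SGD does. Their method DIANA-RR compresses the difference between the gradient and a learned shift. It reaches accuracy $\varepsilon$ in
$$\widetilde{\mathcal O}\Big(n(1+\omega)+\Big(1+\frac\omega M\Big)\frac L\mu+\frac{\sigma_{\rm rad}}{\sqrt{\varepsilon\mu^3}}\Big)\tag{2}$$
rounds, where $\sigma_{\rm rad}$ is the shuffling radius.

The original DIANA (Mishchenko et al., 2019) keeps one shift per worker. DIANA-RR keeps $n$, and its server needs all $Mn$ of them to decode. Learning these shifts produces the first term of (2). The once-per-epoch method DIANA-NASTYA from the same paper has neither cost. One may therefore hope that a better coding scheme, or a moderate number of local steps, would remove them.

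### 1.2 Memory bottleneck: from vectors to bits

A count of vectors cannot settle this question. The server might keep a sketch or a nonlinear model of the table. The workers might also use part of each message to describe samples that will be visited later. We therefore measure messages and memory in bits and leave the coding unrestricted.

The natural variance parameter at $r$ bits per coordinate is
$$\omega_r=\frac1{4^r-1},$$
the smallest $\omega$ that an unbiased compressor of this rate can have (Safaryan et al., 2020). For Rand-$k$ with 32-bit values and $k\le d/64$, $\omega_r$ is within a constant factor of the usual $d/k-1$.

### 1.3 Contributions

⋄ **The obstacle: both costs of DIANA-RR are necessary.** In the class of Section 2.1, a complexity of $\widetilde{\mathcal O}(1/\sqrt\varepsilon)$ requires $\Omega(Mnd\log(1/\varepsilon))$ bits of server memory. Even with unlimited memory, no method improves on the order of compressed SGD before $\Omega(n\omega_r)$ rounds (Theorem 1 and Corollary 1).

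⋄ **The exact trade-off.** We propose F-DIANA-RR, which learns the shifts to a prescribed precision and then freezes them. It matches the lower bound asymptotically, including the leading constant (Theorem 2 and Corollary 2).

⋄ **Extensions to local steps and other compressors.** The lower bound holds for minibatches and for local steps whenever an epoch has at least two rounds. Versions of it cover compressors that are correlated across workers, slightly biased compressors, and exact arithmetic (Theorem 3).

### 1.4 Related work

The closest upper bounds are those of Sadiev et al. (2022). Malinovsky and Richtárik (2022) compress iterates once per epoch. Lower bounds for RR were proved by Safran and Shamir (2021), Yun et al. (2022) and Cha et al. (2023), among others. They concern specific uncompressed algorithms. The summary table in the survey of Emmanouilidis (2027) records no lower bound for a compressed reshuffling method.

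The closest lower bound is the inequality $\omega\ge\omega_r$ of Safaryan et al. (2020). It treats a single message and a decoder without side information. Mayekar and Tyagi (2020) and Acharya et al. (2021) study quantized stochastic oracles. Huang et al. (2022) and He et al. (2023) bound the number of rounds under black-box compressors. None of these results restricts what a decoder remembers about a finite dataset, and none implies a cost that grows with $n$.

Our main tool, Lemma 1, is an entropy power inequality for conditionally unbiased estimates. For a Gaussian source it reduces to the rate–distortion bound of Derpich et al. (2008). For independent Gaussian noise it reduces to Shannon's entropy power inequality. Its proof borrows the transport to a Gaussian used by Rioul (2017). We combine it with the entropy form of the Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009). Modelling an optimizer as a linear recursion with prescribed coefficients follows Arjevani and Shamir (2016).

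## 2 Algorithms and Complexity Theory

We work with the function class for which (2) was proved.

**Assumption 1.** Every $f_m^i$ is $L$-smooth and $\mu$-strongly convex. The minimizer $x_\star$ of $f$ satisfies $\|x_\star\|\le R$ and $\frac1{Mn}\sum_{m,i}\|\nabla f_m^i(x_\star)\|^2\le\sigma^2$.

### 2.1 Unbiased compressed RR methods

Let $n=q\tau$ with $q\ge2$. An epoch has $q$ rounds, and a method runs for $K$ epochs, that is, for $T=qK$ rounds. At the start of each epoch, every worker draws a fresh independent uniform permutation and cuts it into $q$ blocks of length $\tau$.

If worker $m$ has the block $(j_0,\dots,j_{\tau-1})$ in round $t$, its direction is
$$g_{t,m}=\frac1\tau\sum_{i=0}^{\tau-1}\nabla f_m^{j_i}(y^i),\qquad y^0=x_t,\quad y^{i+1}=y^i-\beta\nabla f_m^{j_i}(y^i),$$
where $\beta\in[0,1/L]$ is fixed. The case $\tau=1$ is ordinary RR, $\beta=0$ gives minibatches, and $\beta>0$ gives local steps.

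> **Algorithm 1: The framework**
>
> Start from $X_0=0\in\mathbb R^{d\times p}$. The model $x_t$ is the first column of $X_t$. For $t=0,\dots,T-1$:
> 1. A fresh public random seed is drawn, and each worker sends a message.
> 2. The server decodes $\hat g_{t,1},\dots,\hat g_{t,M}$ and forms their average $\hat g_t$.
> 3. The server sets $X_{t+1}=X_tC_t-\hat g_t\gamma_t^\top+\rho_t$.
>
> Output $x_T$.

The coefficients $C_t\in\mathbb R^{p\times p}$ and $\gamma_t\in\mathbb R^p$ are arbitrary but fixed in advance. The extra columns of $X_t$ allow momentum and averaging. The term $\rho_t$ is a rounding error and may be zero.

The seeds and the permutations are called the *public randomness*. Let $\mathcal G_t$ be generated by the problem, the permutations up to and including the current epoch, and all rounds before $t$.

**Assumption 2 (unbiasedness).** Whenever $\gamma_t\neq0$, the errors $\hat g_{t,m}-g_{t,m}$ have mean zero and are uncorrelated across workers, conditionally on $\mathcal G_t$. Moreover, $\mathbb E[\rho_t\mid\mathcal G_t,\hat g_{t,1},\dots,\hat g_{t,M}]=0$. All second moments are finite.

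**Assumption 3 (resources).** At the start of epoch $k$ the server holds a state $W_k$, which is a function of the messages and public randomness of earlier epochs. During the epoch, $x_t$ and $\hat g_{t,m}$ are computed from $W_k$, all public randomness so far, and the messages received so far in this epoch. Messages and states are prefix-free binary strings. On every problem, their expected lengths are at most $b$ and $S$, respectively.

Thus we charge only for the memory that survives a reshuffle, which includes the model. The workers are unrestricted and may even know all the data. We allow $S=\infty$. With a $b$-bit compressor, Q-RR and DIANA-RR belong to this class, as does every variant of DIANA-RR with fewer shifts.

### 2.2 The lower bound

Define
$$N=M(n-1)d,\qquad r=\frac bd,\qquad s=\frac SN,\qquad c=\chi_N\,(q4^r)^{-1/(q-1)},$$
where $\chi_N=N\operatorname{vol}(\mathbb B^N)^{2/N}/(2\pi e)$ and $\mathbb B^N$ is the unit ball. We have $c\to1$ as $q\to\infty$ with $r$ bounded, and $c\ge1/20$ if $r\le1/2$. Let $\mathcal E$ be the supremum of $\mathbb E\|x_T-x_\star\|^2$ over the problems satisfying Assumption 1. The proofs of the following results are in the appendix.

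**Theorem 1.** *Let Assumptions 2 and 3 hold, and put $s_k=\min\{s,\frac{kqr}{n-1}\}$. Then*
$$\mathcal E\ge\Big(\frac1{R^2}+\frac{2Mn\mu^2}{c\,\omega_r\sigma^2}\sum_{k=0}^{K-1}4^{s_k}\Big)^{-1}.\tag{3}$$
*If $4^s\ge1+\omega_r$, then also*
$$\mathcal E\ge\Big(\frac1{R^2}+\frac{Mn\mu^2K4^{s}}{c\,\omega_r\sigma^2}\Big)^{-1}.\tag{4}$$

The hard problems are quadratics with condition number one, and all workers have the same minimizer. The bound is therefore due to neither ill-conditioning nor heterogeneity.

**Corollary 1.** *In the setting of Theorem 1, let $r\le1/2$ and $\mathcal E\le\varepsilon\le R^2/2$. Then*
$$S\ \ge\ \frac{M(n-1)d}{2}\,\log_2\frac{\omega_r\sigma^2}{80\,\tau M\mu^2\varepsilon\,T},\tag{5}$$
*and, whatever the value of $S$,*
$$T\ \ge\ \frac{(n-1)\,\omega_r}{2}\,\ln\Big(1+\frac{\sigma^2}{40(n-1)\tau M\mu^2\varepsilon}\Big).\tag{6}$$

Take $\tau=1$ to compare with (2). If $T=\widetilde{\mathcal O}(1/\sqrt\varepsilon)$, then (5) asks for $(\frac14-o(1))\log_2(1/\varepsilon)$ bits for each of $M(n-1)d$ coordinates. This is a full table at growing precision. With only $\mathcal O(Mnd)$ bits, the $1/\varepsilon$ term of Q-RR can be improved by at most a constant factor.

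For $\varepsilon\ge\sigma^2/(nM\mu^2)$, the right side of (6) has the order of that same $1/\varepsilon$ term. For smaller $\varepsilon$ it is $\Omega(n\omega_r)$, so the first term of (2) cannot be removed.

### 2.3 Algorithm F-DIANA-RR

We now show that Theorem 1 is sharp for $\tau=1$. We use two unbiased compressors, called independently each time, such that
$$\mathbb E\|\mathcal Q(v)-v\|^2\le\omega\|v\|^2+\epsilon_0^2,\qquad\mathbb E\|\mathcal Q'(v)-v\|^2\le\omega'\|v\|^2+\epsilon_0^2,\tag{7}$$
where $\epsilon_0=\sigma/T$. The small additive term allows norms to be sent with finitely many bits.

> **Algorithm 2: F-DIANA-RR (DIANA-RR with frozen shifts)**
>
> **Input:** $\eta\in(0,\frac1{10}]$ and integers $K\ge1/\eta$, $0\le\ell\le\eta K$. Put $\kappa=L/\mu$ and $k_0=\lceil12(1+\omega)\kappa^2/\eta^2\rceil$.
>
> **Run**$(x,h,K')$: for $k=k_0,\dots,k_0+K'-1$, perform one epoch of the steps
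> $$x\leftarrow x-\frac\gamma M\sum_{m=1}^M\Big(h_m^{i}+\mathcal Q\big(\nabla f_m^{i}(x)-h_m^{i}\big)\Big),\qquad\gamma=\frac1{\mu nk},$$
> where $i$ is the current sample of worker $m$. After each step, round every coordinate of $x$ without bias to an adjacent multiple of $\gamma\epsilon_0/\sqrt{Md}$.
>
> 1. Set all $h_m^i=0$ and compute $\tilde x=\mathrm{Run}(0,h,\lceil\eta K\rceil)$.
> 2. For $\ell$ epochs, keep $\tilde x$ fixed and update $h_m^i\leftarrow h_m^i+\frac1{1+\omega'}\mathcal Q'(\nabla f_m^i(\tilde x)-h_m^i)$ at each visit. The server stores these messages.
> 3. Output $\mathrm{Run}(\tilde x,h,K-\lceil\eta K\rceil-\ell)$.

**Theorem 2.** *Let Assumption 1 and (7) hold. There is a universal polynomial $P=P(n,\kappa,\omega,1/\eta)$ such that F-DIANA-RR satisfies*
$$\mathbb E\|x_T-x_\star\|^2\le(1+12\eta)\Big(\frac{\omega'}{1+\omega'}\Big)^{\ell}\frac{\omega\sigma^2}{M\mu^2T}+\frac{P\,(R^2+\sigma^2/\mu^2)}{T^{2-\eta}}.$$

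**Corollary 2.** *Let $\tau=1$. Fix $\mu,L,\sigma,R$, $r>0$, and a finite $s$ with $4^s\ge1+\omega_r$. Let $n,d,T\to\infty$ with $\log T/\log(nM)\to\infty$ and $\log T=o(\min\{n,d\})$. Every method satisfying Assumptions 2 and 3 with $b=(r+o(1))d$ and $S=(s+o(1))N$ has*
$$\mathcal E\ge(1-o(1))\,\frac{4^{-s}}{4^r-1}\cdot\frac{\sigma^2}{M\mu^2T}.$$
*With suitable compressors, F-DIANA-RR is such a method and attains this value up to a factor $1+o(1)$. For $1\le4^s<1+\omega_r$, the bounds match within a factor $2+o(1)$.*

In this regime, the shift update of DIANA-RR makes the best possible use of each stored bit. Sharing memory between samples or workers cannot improve even the constant.

### 2.4 Minibatches and local steps

The factors in front of the logarithms in (5) and (6) do not depend on $\tau$. Consider $\tau=n/2$, so that each worker sends just two vectors per epoch. A complexity of $\widetilde{\mathcal O}(1/\sqrt\varepsilon)$ still requires $\Omega(Mnd\log(1/\varepsilon))$ bits.

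Two nearby protocols behave very differently. For $\tau=n$, DIANA-NASTYA has complexity $\widetilde{\mathcal O}(1/\sqrt\varepsilon)$ with one shift per worker. If the two halves are fixed once and for all, then (2) applies to the two batch averages, and two shifts per worker suffice. The table is therefore the price of *redrawing* the batches. Random halves span all $n-1$ directions in which the samples differ from their mean, and the server cannot know which direction will be needed next.

### 2.5 Beyond independent unbiased compressors

**Theorem 3.**

**(i) Correlated compressors.** *Replace the conditions on the individual errors in Assumption 2 by the single condition $\mathbb E[\hat g_t\mid\mathcal G_t]=\frac1M\sum_mg_{t,m}$. Then Theorem 1 holds with $Mr$ in place of $r$ in $\omega_r$ and $c$, and with the same $s$ and $s_k$.*

**(ii) Small bias.** *Let $\tau=p=1$, $C_t=1$, $0\le\gamma_t\le1/\mu$ and $r\le1/2$. Keep Assumption 3. In Assumption 2, require only that the centered errors be uncorrelated and that*
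$$\frac1M\sum_m\mathbb E\big\|\mathbb E[\hat g_{t,m}\mid\mathcal G_t]-g_{t,m}\big\|^2\le\delta^2,\qquad\delta\le2^{-s}\sigma/26,$$
*with the same condition on $\rho_t$. Then*
$$\sqrt{\mathcal E}\ge\Big(\frac1{R^2}+\frac{2560\,M\mu^2T4^s}{\omega_r\sigma^2}\Big)^{-1/2}-\frac\delta\mu.$$

**(iii) Exact arithmetic.** *Drop Assumption 3 and let $d\ge n-1\ge2$. Let $\rho_t=0$ and $\hat g_{t,m}=h_{t,m}+\mathcal Q(g_{t,m}-h_{t,m})$, with $\mathcal G_t$-measurable square-integrable shifts and independent Rand-$k$ compressors, $k<d$. Suppose that the first shift of each worker in each epoch lies in the span of at most $n-3$ vectors chosen before that epoch's permutations are drawn. Then $\mathcal E\ge c'/T$, where $c'>0$ depends on neither $T$ nor the coefficients.*

## 3 Examples and Limitations

We report no experiments, but the sizes used by Sadiev et al. (2022) indicate the scale. Their ResNet-18 problem has $M=10$, $n=5000$ and $d=11{,}173{,}962$, so $N\approx5.6\cdot10^{11}$. On worst-case strongly convex problems of this size, each factor of four in the $1/T$ term costs about 70 GB of server memory. Their logistic regression experiments run DIANA-RR with minibatches and a single shuffle. This is the fixed-batch case, which escapes our bound.

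Our results concern the design of Q-RR and DIANA-RR, and they are not oracle lower bounds for (1). Some restriction is needed, since on the hard problems an unrestricted worker could simply transmit its local minimizer. Error feedback, SVRG-type directions, and stepsizes that depend on the data or the permutations are outside the class. We prove no lower bound for the last two terms of (2), and the matching upper bound is for $\tau=1$ only. The exact constant uses a spherical code with exponential encoding time, although Theorem 2 applies to any compressors satisfying (7).

## A Missing Proofs For the Lower Bound

Entropies are in nats. For $Y\in\mathbb R^D$, the conditional entropy power is $\mathcal N(Y|V)=\frac1{2\pi e}\exp(2h(Y|V)/D)$.

### A.1 An entropy power inequality for unbiased estimates

**Lemma 1.** *Let $Y\in\mathbb R^D$ be bounded, let $V$ be a function of $V'$, and let $h(Y|V')>-\infty$. Suppose that $\hat Y=Y+\xi+\zeta$ is a function of $V'$, where $\mathbb E[\xi\mid Y,V,\zeta]=0$, $\mathbb E\|\xi\|^2=D\Delta<\infty$ and $\mathbb E\|\zeta\|^2\le D\delta_1^2$. Then, for every $\lambda>0$,*
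$$\mathcal N(Y|V')\Big(1+\frac\lambda{\sqrt{\mathcal N(Y|V)}}\Big)^2\le\Delta+(\lambda+\delta_1)^2.\tag{8}$$
*If in addition $\mathcal N(Y|V)\le4^r\mathcal N(Y|V')$, then*
$$\Delta\ge(1+\omega_r)\big(\sqrt{\mathcal N(Y|V')}-\delta_1\big)_+^2.\tag{9}$$

For $\delta_1=0$, the choice $\lambda=\Delta/\sqrt{\mathcal N(Y|V)}$ turns (8) into $1/\mathcal N(Y|V')\ge1/\mathcal N(Y|V)+1/\Delta$.

*Proof.* All the entropies below are finite, because $Y$ is bounded and $h(Y|V')>-\infty$. Let $p_i$ and $F_i$ be the conditional density and distribution function of $Y_i$ given $(Y_{<i},V)$. Let $\phi$ and $\Phi$ be those of a standard normal variable.

On the interval $\{0<F_i<1\}$, the function $\psi_i=\Phi^{-1}\circ F_i$ is nondecreasing and locally absolutely continuous, with $\psi_i'=p_i/\phi(\psi_i)$. The variable $G_i=\psi_i(Y_i)$ is standard normal. Hence $\mathbb E\ln\psi_i'(Y_i)=\frac12\ln(2\pi e)-h(Y_i|Y_{<i},V)$, and the chain rule gives
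$$\frac1D\sum_i\mathbb E\ln\psi_i'(Y_i)=-\frac12\ln\mathcal N(Y|V).\tag{10}$$

Put $z^2=\Delta+(\lambda+\delta_1)^2$. Since $G$ is a function of $(Y,V)$,
$$\mathbb E\|Y+\lambda G-\hat Y\|^2=\mathbb E\|\xi\|^2+\mathbb E\|\lambda G-\zeta\|^2\le Dz^2.$$
Given $(Y_{<i},V')$, consider on the same interval the function
$$k_i(y)=\frac1z\,\phi\Big(\frac{y+\lambda\psi_i(y)-\hat Y_i}z\Big)\big(1+\lambda\psi_i'(y)\big).$$
By a change of variables, its integral is at most one. Gibbs' inequality gives $h(Y_i|Y_{<i},V')\le-\mathbb E\ln k_i(Y_i)$. Summing over $i$, we get
$$h(Y|V')\le\frac D2\ln(2\pi ez^2)-\sum_i\mathbb E\ln\big(1+\lambda\psi_i'(Y_i)\big).$$
The function $u\mapsto\ln(1+\lambda e^u)$ is convex, so Jensen's inequality and (10) yield (8).

For (9), put $\theta=2^{-r}$ and $y=\sqrt{\mathcal N(Y|V')}-\delta_1$, and assume $y>0$. By (8), $\Delta\ge(y+\delta_1+\theta\lambda)^2-(\lambda+\delta_1)^2$. At $\lambda=\theta y/(1-\theta^2)$, the right side equals $\frac{y^2}{1-\theta^2}+\frac{2\delta_1y}{1+\theta}$. Finally, $\frac1{1-\theta^2}=1+\omega_r$. ∎

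### A.2 The hard problems

Let $\mathcal H$ be the $N$-dimensional space of arrays $a=(a_{m,i})$ with $a_{m,i}\in\mathbb R^d$ and $\sum_ia_{m,i}=0$ for every $m$. Fix $x_\star$ with $\|x_\star\|=R$. Draw $a$ uniformly from the ball $\|a\|^2\le Mn\sigma^2/\mu^2$ in $\mathcal H$, and set
$$f_m^i(x)=\frac\mu2\|x-x_\star-a_{m,i}\|^2.$$
Every such problem satisfies Assumption 1, so $\mathcal E$ is at least the error averaged over $a$.

The entropy power of $a$ is
$$\nu=\frac{\chi_N}N\cdot\frac{Mn\sigma^2}{\mu^2}\ge\frac{\chi_N\sigma^2}{d\mu^2}.\tag{11}$$
Its covariance is $\bar\nu I_{\mathcal H}$ with $\bar\nu\ge\nu$, since Gaussians maximize entropy. We have $\chi_N=N/\big(2e\,((N/2)!)^{2/N}\big)\to1$. Also $\chi_N\ge1/5$, because $\chi_1=2/(\pi e)$ and $x!\le x^x$ for real $x\ge1$. Together with $(2q)^{-1/(q-1)}\ge1/4$, this gives the stated properties of $c$.

Unrolling the local steps gives
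$$g_{t,m}=\mu'(x_t-x_\star-Y_{t,m}),\qquad Y_{t,m}=\sum_{i=0}^{\tau-1}v_ia_{m,j_i}.$$
Here $\mu'=\frac\mu\tau\sum_{i<\tau}(1-\beta\mu)^i>0$, and $v$ is the probability vector proportional to $\big((1-\beta\mu)^{\tau-1-i}\big)_i$.

Let $u_{t,m}\in\mathbb R^n$ be obtained by placing $v$ on the current block and subtracting $1/n$ from every entry. Then $u_{t,m}\perp\mathbf 1$, $\mathbb Eu_{t,m}=0$ and $Y_{t,m}=\sum_i(u_{t,m})_ia_{m,i}$. The $q$ vectors of one worker in one epoch have the deterministic Gram matrix
$$\Gamma=\|v\|^2I-\frac1n\mathbf 1\mathbf 1^\top\succeq\frac1\tau\Big(I-\frac1q\mathbf 1\mathbf 1^\top\Big).\tag{12}$$

Define $\hat Y_{t,m}=x_t-x_\star-\hat g_{t,m}/\mu'$ and $\xi_{t,m}=\hat Y_{t,m}-Y_{t,m}$. We write $\bar Y_t,\bar\xi_t$ for averages over the workers. We write $Y_t,\hat Y_t,\xi_t\in\mathbb R^D$ for the concatenations, where $D=Md$, and put $\Delta_t=\mathbb E\|\xi_t\|^2/D$.

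**Lemma 2.** *There are deterministic numbers $w_t$, with $w_t=0$ whenever $\gamma_t=0$, such that*
$$\mathbb E\|x_T-x_\star\|^2=\Big(1-\sum_tw_t\Big)^2R^2+\sum_{k=0}^{K-1}E_k,\qquad E_k=\mathbb E\Big\|\sum_{t\in k}w_t\bar Y_t\Big\|^2+\sum_{t\in k}w_t^2\,\mathbb E\|\bar\xi_t\|^2,\tag{13}$$
*where $t\in k$ ranges over the rounds of epoch $k$. With $\Sigma_k=\sum_{t\in k}w_t$,*
$$E_k\ge\frac{d\nu}{M\tau}\Big[\sum_{t\in k}w_t^2\Big(1+\frac{\tau\Delta_t}\nu\Big)-\frac{\Sigma_k^2}q\Big].\tag{14}$$

*Proof.* Substitute $\hat g_t=\mu'(x_t-x_\star-\bar Y_t-\bar\xi_t)$ into Algorithm 1. The resulting recursion is linear with deterministic coefficients, so
$$x_T=\sum_tw_t(x_\star+\bar Y_t+\bar\xi_t)+\sum_t\rho_tz_t\tag{15}$$
for deterministic $w_t\in\mathbb R$ and $z_t\in\mathbb R^p$, with $w_t=0$ if $\gamma_t=0$.

Fix $a$. The sum $\sum_{t\in k}w_t\bar Y_t$ is determined as soon as the permutations of epoch $k$ are drawn, and it has mean zero given everything earlier. By Assumption 2, each $w_t\bar\xi_t$ and each $\rho_tz_t$ also has mean zero given the terms that precede it. These terms are therefore orthogonal. We discard the nonnegative contribution of the $\rho_t$, so (13) is to be read with "$\ge$" when rounding is present. This proves (13) for each $a$, and hence on average.

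Finally, $\mathbb E\|\bar\xi_t\|^2=d\Delta_t/M$ when $\gamma_t\ne0$, since the errors of the workers are uncorrelated. The first term of $E_k$ equals $\frac{d\bar\nu}Mw^\top\Gamma w$ with $w=(w_t)_{t\in k}$. Now (14) follows from (12). ∎

### A.3 The information available in one epoch

We use the following form of the geometric Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009). Let $P_1,\dots,P_l$ be orthogonal projections in a Euclidean space, and let $c_i>0$ satisfy $\sum_ic_iP_i=I$. Then every bounded random vector $Z$ with a bounded density satisfies
$$h(Z)\le\sum_ic_i\,h(P_iZ),\tag{16}$$
where each entropy is taken in the range of $P_i$.

Fix epoch $k$ and number its rounds $j=1,\dots,q$. Let $\Omega$ be the public randomness of earlier epochs and $\pi$ the current permutations. Put $V_0=(W_k,\Omega,\pi)$, and let $V_j$ consist of $V_{j-1}$ together with the seed and messages of round $j$.

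The seed is independent of $(a,V_{j-1})$, and the messages have entropy at most $Mb\ln2$. Therefore
$$I(a;V_j\mid V_{j-1})\le Mb\ln2=Dr\ln2.\tag{17}$$

Define
$$\mathcal N_0=\frac\nu\tau\,4^{-s_k}q^{-1/(q-1)},\qquad J_j=\Big(\ln\frac{\mathcal N_0}{\mathcal N(Y_j|V_j)}\Big)_+,\qquad\bar J=\frac q{q-1}\,r\ln4.$$
A single $J_j$ can be large, since earlier messages may describe $Y_j$ in advance. The next lemma bounds their average.

**Lemma 3.** $\frac1q\sum_{j=1}^qJ_j\le\bar J$.

*Proof.* The variable $\Omega$ is independent of $a$, and $H(W_k|\Omega)\le\min\{S,kqMb\}\ln2=Ns_k\ln2$. Hence
$$h(a\mid W_k,\Omega)\ge\frac N2\ln(2\pi e\,\nu4^{-s_k}).\tag{18}$$

Let $B\subset\{1,\dots,q\}$ have size $\alpha$ with $1\le\alpha<q$, and let $\Gamma_B$ be the corresponding principal submatrix of $\Gamma$. By (12) and the concavity of $\alpha\mapsto\ln(1-\alpha/q)$ on $[0,q-1]$,
$$\det\Gamma_B\ge\tau^{-\alpha}\Big(1-\frac\alpha q\Big)\ge\tau^{-\alpha}q^{-\alpha/(q-1)}.\tag{19}$$

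Given $\pi$, the vector $Y_B=(Y_j)_{j\in B}$ equals $L_\pi a$ for a linear map with $L_\pi L_\pi^\top=\Gamma_B\otimes I_D$. Let $P_\pi$ be the orthogonal projection onto its row space. Its block for worker $m$ is $P_m\otimes I_d$, where $P_m$ projects onto $\operatorname{span}\{u_{j,m}:j\in B\}$.

The matrix $\mathbb EP_m$ commutes with all permutation matrices, annihilates $\mathbf 1$ and has trace $\alpha$. It is therefore $\frac\alpha{n-1}$ times the identity on $\mathbf 1^\perp$. Thus
$$\mathbb E_\pi P_\pi=\frac{\alpha D}N\,I_{\mathcal H}.\tag{20}$$

The permutations $\pi$ are independent of $(a,W_k,\Omega)$. Since $W_k$ is discrete, the law of $a$ given $(W_k,\Omega)$ has a bounded density. Apply (16) to this law with the decomposition (20), and then use (18) and (19):
$$h(Y_B|V_0)\ge\frac{\alpha D}N\,h(a\mid W_k,\Omega)+\frac D2\ln\det\Gamma_B\ge\frac{\alpha D}2\ln(2\pi e\,\mathcal N_0).$$

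Conditioning reduces entropy, entropy is subadditive, and (17) holds in every round. Hence
$$\sum_{j\in B}h(Y_j|V_j)\ge h(Y_B|V_q)\ge h(Y_B|V_0)-qDr\ln2.$$
Combining the last two displays gives
$$\sum_{j\in B}\ln\frac{\mathcal N_0}{\mathcal N(Y_j|V_j)}\le qr\ln4.$$
Applying this to the indices of $B$ with $J_j>0$ shows that $\sum_{j\in B}J_j\le qr\ln4$ for every proper subset $B$. It remains to average over the subsets of size $q-1$. ∎

### A.4 Proof of Theorem 1

For $y_1,\dots,y_q\ge0$, put $F(y)=\big(\frac1q\sum_j\frac1{1+y_j}\big)^{-1}-1$. Suppose that $\tau\Delta_j/\nu\ge y_j$ whenever $w_j\ne0$. Then (14), the Cauchy–Schwarz inequality and (11) give
$$E_k\ge\frac{d\nu}{M\tau}\cdot\frac{\Sigma_k^2}q\,F(y)\ge\frac{\chi_N\sigma^2}{Mn\mu^2}\,\Sigma_k^2\,F(y).\tag{21}$$
This inequality accounts for methods that put their weight on a few accurately transmitted rounds. Such methods lose the cancellation of sampling noise over the epoch.

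**Lemma 4.** *Let $A>0$ and $y_j=Ae^{-J_j}$, where the $J_j\ge0$ have average at most $\bar J$. If $A\le1$, then $F(y)\ge Ae^{-\bar J}$. If $A\le2$ or $A\bar J\le2$, then $F(y)\ge\frac12Ae^{-\bar J}$.*

*Proof.* The function $\varphi(J)=1/(1+Ae^{-J})$ is increasing and $\frac14$-Lipschitz. For $A\le1$ it is concave on $[0,\infty)$, and Jensen's inequality gives the first claim. Since $F$ is increasing in $A$, for $1<A\le2$ we get $F\ge e^{-\bar J}\ge\frac12Ae^{-\bar J}$.

Now let $A>2$ and $A\bar J\le2$, so that $(1+A)\bar J\le3$. Using $y_j\le A$ and the convexity of the exponential,
$$F(y)=\frac{\frac1q\sum_j\frac{y_j}{1+y_j}}{\frac1q\sum_j\varphi(J_j)}\ge\frac{Ae^{-\bar J}/(1+A)}{1/(1+A)+\bar J/4}\ge\frac12Ae^{-\bar J}.\qquad∎$$

*Proof of Theorem 1.* Consider a round $j$ with $w_j\ne0$. We may assume $\Delta_j<\infty$. By Assumption 3, $\hat Y_j$ is a function of $V_j$. The pair $(Y_j,V_{j-1})$ is determined before the round, so Assumption 2 gives $\mathbb E[\xi_j\mid Y_j,V_{j-1}]=0$. Lemma 3 shows that $h(Y_j|V_j)>-\infty$, and (17) gives $\mathcal N(Y_j|V_{j-1})\le4^r\mathcal N(Y_j|V_j)$.

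Inequality (9) with $\delta_1=0$ now yields
$$\frac{\tau\Delta_j}\nu\ge Ae^{-J_j},\qquad A=(1+\omega_r)\,4^{-s_k}q^{-1/(q-1)}.$$

The case $\alpha=1$ of (19) says that $q^{-1/(q-1)}\le\frac{q-1}q$. Also $r\ln4=\ln(1+1/\omega_r)\le1/\omega_r$. Therefore
$$A\bar J\le1+1/\omega_r.\tag{22}$$
So $A\bar J\le2$ if $\omega_r\ge1$, and $A\le2$ otherwise. Lemma 4 applies in both cases.

Since $(1+\omega_r)4^{-r}=\omega_r$, we have $\chi_NAe^{-\bar J}=c\,\omega_r4^{-s_k}$. Thus (21) gives
$$E_k\ge c_k\Sigma_k^2,\qquad c_k=\frac{c\,\omega_r4^{-s_k}\sigma^2}{2Mn\mu^2}.$$
By (13) and the Cauchy–Schwarz inequality,
$$\mathcal E\ge\Big(1-\sum_k\Sigma_k\Big)^2R^2+\sum_kc_k\Sigma_k^2\ge\Big(\frac1{R^2}+\sum_k\frac1{c_k}\Big)^{-1}.\tag{23}$$
This is (3).

Inequality (18) remains true with $s$ in place of $s_k$, and so does the whole argument. If $4^s\ge1+\omega_r$, this choice gives $A\le1$. The first claim of Lemma 4 then removes the factor $2$, which proves (4). ∎

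*Proof of Corollary 1.* Insert $c\ge1/20$, $1/R^2\le1/(2\varepsilon)$ and $nK=\tau T$ into (3). This gives
$$T\cdot4^{\min\{s,\;rT/(n-1)\}}\ge T_\varepsilon:=\frac{\omega_r\sigma^2}{80\,\tau M\mu^2\varepsilon}.$$
The first entry of the minimum gives (5). For the second, put $u=T/((n-1)\omega_r)$. Since $4^r\le e^{1/\omega_r}$, we get $ue^u\ge T_\varepsilon/((n-1)\omega_r)$. Now (6) follows from $e^{2u}-1=2e^u\sinh u\ge2ue^u$. ∎

## B Missing Proofs For F-DIANA-RR

### B.1 Proof of Theorem 2

**Lemma 5.** *Let the inputs of $\mathrm{Run}(x,h,K')$ be independent of its randomness. Put $e=\mathbb E\|x-x_\star\|^2$ and $H=\frac1{Mn}\sum_{m,i}\mathbb E\|h_m^i-\nabla f_m^i(x_\star)\|^2$. The output $x'$ satisfies*
$$\mathbb E\|x'-x_\star\|^2\le\frac{1+\eta}{1-\eta}\cdot\frac{A_1}{K'}+\frac{k_0^2e+2A_2/\eta}{K'^{\,2-\eta}},$$
*where $A_1=\frac{(1+\eta)\omega H+2\epsilon_0^2}{M\mu^2n}$ and $A_2=\frac{4\kappa^2\sigma^2}{\eta M\mu^2n}$.*

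*Proof.* Consider the epoch with index $k$. Let $x^i$ be its iterates, and let $g_i(\cdot)$ be the average over the workers of the gradients sampled at step $i$. Following Mishchenko et al. (2020), define $x_\star^i=x_\star-\gamma\sum_{j<i}g_j(x_\star)$. Then $x_\star^0=x_\star^n=x_\star$.

A sum of $i$ draws without replacement from $n$ vectors has variance $\frac{i(n-i)}{n-1}$ times that of one draw. The workers are independent and $\nabla f(x_\star)=0$. Hence $\mathbb E\|x_\star^i-x_\star\|^2\le\gamma^2Z^2$ with $Z^2=n\sigma^2/M$.

Put $U_i=\mathbb E\|x^i-x_\star^i\|^2$. The choice of $k_0$ ensures
$$\gamma\le\frac{\eta^2\mu}{12(1+\omega)L^2}.\tag{24}$$
In particular, $x\mapsto x-\gamma g_i(x)$ is $(1-\gamma\mu)$-Lipschitz. Separate the conditional mean of a step from its compression and rounding errors. Each sampled index is uniform and independent of $h$, so Minkowski's inequality gives
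$$U_{i+1}\le\big((1-\gamma\mu)\sqrt{U_i}+\gamma^2LZ\big)^2+\frac{\gamma^2}M\Big[\omega\big(\sqrt H+L\sqrt{U_i}+\gamma LZ\big)^2+2\epsilon_0^2\Big].$$

By Young's inequality,
$$2\gamma^2LZ\sqrt{U_i}\le\frac{\eta\gamma\mu}3U_i+\frac{3\gamma^3L^2Z^2}{\eta\mu},$$
$$\big(\sqrt H+L\sqrt{U_i}+\gamma LZ\big)^2\le(1+\eta)H+\frac4\eta L^2\big(U_i+\gamma^2Z^2\big).$$
By (24), both $\gamma^2\mu^2$ and $4\omega\gamma^2L^2/\eta$ are at most $\eta\gamma\mu/3$, and $\gamma(1+4\omega/\eta)\le1/(\eta\mu)$. Therefore
$$U_{i+1}\le\Big(1-\frac{2-\eta}{nk}\Big)U_i+\frac1n\Big(\frac{A_1}{k^2}+\frac{A_2}{k^3}\Big).\tag{25}$$

Let $e_k$ be the mean squared error at the start of the epoch. Iterating (25) and using $\exp(-1/k)\le k/(k+1)$, we obtain
$$e_{k+1}\le\Big(\frac k{k+1}\Big)^{2-\eta}e_k+\frac{A_1}{k^2}+\frac{A_2}{k^3}.$$
Since $(1+1/k_0)^2\le1+\eta$,
$$(k+1)^{2-\eta}e_{k+1}\le k^{2-\eta}e_k+(1+\eta)\big(A_1k^{-\eta}+A_2k^{-1-\eta}\big).$$
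Sum over $k_0\le k<k_1=k_0+K'$, using $\sum_kk^{-\eta}\le k_1^{1-\eta}/(1-\eta)$ and $(1+\eta)\sum_kk^{-1-\eta}\le2/\eta$. Dividing by $k_1^{2-\eta}$ and using $k_1\ge K'$ completes the proof. ∎

*Proof of Theorem 2.* Write $\bar R^2=R^2+\sigma^2/\mu^2$, and let $P$ denote a polynomial in $n,\kappa,\omega,1/\eta$ that may change between occurrences. In the first stage $H\le\sigma^2$, so Lemma 5 gives $\tilde e:=\mathbb E\|\tilde x-x_\star\|^2\le P\bar R^2/T$.

In the second stage, a visit replaces the residual $u=\nabla f_m^i(\tilde x)-h_m^i$ by $u^+=u-\mathcal Q'(u)/(1+\omega')$. By (7),
$$\mathbb E\big[\|u^+\|^2\mid u\big]\le\frac{\omega'}{1+\omega'}\|u\|^2+\frac{\epsilon_0^2}{(1+\omega')^2}.$$
Put $\vartheta=(\omega'/(1+\omega'))^\ell$. After $\ell$ visits, the mean squared residual is at most $\vartheta(\sigma+L\sqrt{\tilde e})^2+\epsilon_0^2$. The final table therefore satisfies $\sqrt H\le\sqrt\vartheta\,\sigma+2L\sqrt{\tilde e}+\epsilon_0$, and so
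$$H\le(1+\eta)\vartheta\sigma^2+P\mu^2\bar R^2/T.$$

The third stage has at least $(1-3\eta)K$ epochs. Apply Lemma 5 again, and note that $\frac{(1+\eta)^3}{(1-\eta)(1-3\eta)}\le1+12\eta$ for $\eta\le\frac1{10}$. ∎

### B.2 Proof of Corollary 2

We use a random spherical code, a classical construction (Shannon, 1959; see also Albasyoni et al., 2020).

**Lemma 6.** *For every $r>0$ there are unbiased public-seed compressors that satisfy (7), with $\omega\to\omega_r$ as $d\to\infty$. On input $v$ they send $rd+\mathcal O\big(\log(2+\sqrt{1+\omega}\,\|v\|/\epsilon_0)\big)$ bits.*

*Proof.* The seed specifies $2^{\lceil rd\rceil}$ independent uniform unit vectors. Send the index of the vector $u$ that maximizes $\langle u,v\rangle$. For $v\ne0$, rotation invariance gives $\mathbb Eu=m_dv/\|v\|$ with a constant $m_d>0$.

For $0<z<1$, the probability that a uniform unit vector has first coordinate at least $z$ is $(1-z^2)^{d/2}e^{o(d)}$. Hence $\langle u,v\rangle/\|v\|$ converges in probability to $\sqrt{1-4^{-r}}$. By boundedness, $m_d$ has the same limit.

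Independently, round $\|v\|$ without bias to an adjacent multiple $\hat z$ of $m_d\epsilon_0$. Send the resulting integer with a prefix-free code of logarithmic length. Then $\mathcal Q(v)=\hat zu/m_d$ is unbiased, and its variance is at most $(m_d^{-2}-1)\|v\|^2+\epsilon_0^2$. ∎

*Proof of Corollary 2.* The lower bounds follow from (4) and (3), since $q=n\to\infty$ gives $c\to1$. If necessary, enlarge $S$ by $o(N)$ to meet the condition of (4).

For the upper bound, fix $\eta$ and put $\ell=\lceil s/r\rceil$. Take $\mathcal Q$ and $\mathcal Q'$ from Lemma 6, with rates $r$ and $s/\ell\le r$. If $s=0$, the second stage is absent. Then $\omega\to\omega_r$ and $\vartheta\to4^{-s}$. The second term in Theorem 2 is $o(1/(MT))$, because $T$ grows faster than every power of $nM$.

The method fits Algorithm 1 with $p=1$ and with $\gamma_t=0$ in the second stage, and it satisfies Assumption 2. It remains to count bits. By (25) and the residual bound above, all iterates and compressor inputs have second moments bounded by a polynomial in $n$. By Jensen's inequality, each norm takes $\mathcal O(\log T)$ bits in expectation, and the rounded model takes $\mathcal O(d\log T)$ bits.

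The state consists of the model and the $\ell Mn$ messages of the second stage. The shifts can be recomputed from these messages and the public randomness. Hence
$$b\le rd+\mathcal O(\log T),\qquad S\le sMnd+\mathcal O\big((Mn+d)\log T\big)=(s+o(1))N.$$
Letting $\eta\to0$ sufficiently slowly finishes the proof. ∎

## C Missing Proofs For the Extensions

*Proof of Theorem 3(i).* Repeat Appendix A with $D=d$, replacing the concatenations $Y_t,\hat Y_t,\xi_t$ by $\sqrt M$ times the corresponding averages over the workers. Then $\mathbb E\|\bar\xi_t\|^2=d\Delta_t/M$ by definition, so Lemma 2 holds. In (17), $Mb=D\cdot Mr$.

We still have $L_\pi L_\pi^\top=\Gamma_B\otimes I_D$. Let $U_m$ be the matrix with columns $u_{j,m}$, $j\in B$. The $(m,m')$ block of $P_\pi$ is now $\frac1MU_m\Gamma_B^{-1}U_{m'}^\top\otimes I_d$. For $m\ne m'$ it has mean zero, because the $U_m$ are independent and centered. Each diagonal block has mean $\frac\alpha{M(n-1)}$ times the identity on its part of $\mathcal H$. Thus (20) holds again, and the rest of the proof is unchanged. ∎

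*Proof of Theorem 3(ii).* Write $\hat Y_t-Y_t=\xi_t+\zeta_t$, where $\zeta_t$ is the conditional mean given $\mathcal G_t$ and $\xi_t$ is centered. Here $w_t=\gamma_t\mu\prod_{t'>t}(1-\gamma_{t'}\mu)\ge0$ and $\sum_tw_t\le1$. The bias therefore adds to (15) a term of $L^2$ norm at most $\delta/\mu$. Lemma 2 applies to the remaining terms.

Use $s$ in place of $s_k$, and put $\delta_1=\delta/(\mu\sqrt d)$. Lemma 3 does not use unbiasedness. We have $\mathcal N_0\ge4^{-s}\sigma^2/(10d\mu^2)$, so $\delta_1\le\sqrt{\mathcal N_0}/8$.

Since $\bar J\le\ln4$, the fraction of rounds with $J_j>\ln16$ is at most $\theta=\bar J/\ln16\le\frac12$. In every other round with $w_j\ne0$, we have $\sqrt{\mathcal N(Y_j|V_j)}\ge\sqrt{\mathcal N_0}/4$, and (9) gives $\Delta_j/\nu\ge y:=A/64$.

Take $y_j=y$ when $J_j\le\ln16$ and $y_j=0$ otherwise. By (22), $\theta y\le1$. Hence
$$F\ge\frac{(1-\theta)y}{1+\theta y}\ge\frac A{256}\ge\frac{\omega_r4^{-s}}{512}.$$
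The claim follows from (21), the second inequality in (23), $\chi_N\ge1/5$ and the triangle inequality in $L^2$. ∎

*Proof of Theorem 3(iii).* Use the losses of Section A.2 with fixed data. For every worker, let $a_{m,1},\dots,a_{m,n}$ be the vertices of a centered regular simplex, each of norm $\sigma/\mu$. Put $z=n\sigma^2/((n-1)\mu^2)$. The map $u\mapsto\sum_iu_ia_{m,i}$ is $\sqrt z$ times an isometry on $\mathbf 1^\perp$. Hence the first term of $E_k$ in (13) equals $\frac zMw^\top\Gamma w$.

Given the earlier epochs, the second-moment matrix of $Y_{1,m}$ is $\frac{z\Gamma_{11}}{n-1}$ times a projection of rank $n-1$. The stored vectors and $x_t-x_\star$ span a space of dimension at most $n-2$, which is fixed before the reshuffle. The mean squared distance of $Y_{1,m}$ from this space is therefore at least $z\Gamma_{11}/(n-1)$. That distance is at most $\|g_{t,m}-h_{t,m}\|/\mu'$.

Rand-$k$ has variance exactly $\omega\|v\|^2$ with $\omega>0$. Consequently,
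$$E_k\ge\frac zM\Big(w^\top\Gamma w+\frac{\omega\Gamma_{11}}{n-1}\,w_1^2\Big).$$
By (12), $\Gamma_{11}>0$ and $w^\top\Gamma w$ can vanish only for constant $w$. The quadratic form above is thus positive definite. So $E_k\ge c''\Sigma_k^2$ with $c''>0$ independent of the epoch and the coefficients, and (23) completes the proof. ∎
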